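\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs,enumitem,framed,xspace}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\PSpace}{\textup{\textsc{PSpace}}\xspace}
\newcommand{\ExpTime}{\textup{\textsc{ExpTime}}\xspace}
\newcommand{\NExpTime}{\textup{\textsc{NExpTime}}\xspace}
\newcommand{\HornALCHOI}{\ensuremath{\textsl{Horn-}\mathcal{ALCHOI}}\xspace}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\Amc}{\mathcal{A}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\Rsk}{\ensuremath{\mathfrak{D}_{\mathsf{sk}}}\xspace}
\newcommand{\Problem}{\ensuremath{\mathsf{OP}_{\mathsf{sk}}(\HornALCHOI,\mathfrak{m}_{\mathsf{s}})}\xspace}
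\newcommand{\rMP}{\textup{(\textbf{MP})}\xspace}
\newcommand{\rE}{\textup{(\textbf{E})}\xspace}
\newcommand{\rC}{\textup{(\textbf{C})}\xspace}
\newcommand{\rG}{\textup{(\textbf{G})}\xspace}

\begin{document}
\title{Finding Small Proofs for \HornALCHOI Query Answers\\ by a Single Traversal of the Skolem Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An answer to an ontology-mediated query can be explained by deriving it from the data and the Skolemized ontology. Alrabbaa, Borgwardt, Koopmann, and Kovtunova introduced a deriver for this purpose. For conjunctive queries and normalized \HornALCHOI ontologies, they gave an \ExpTime upper bound for deciding whether there is a proof of size at most~$n$, with $n$ in binary. We give a simpler proof of this theorem. A proof is guessed and checked during one depth-first traversal of its Skolem terms, and only polynomially many terms have to be remembered at any time. The same argument improves the bound to \PSpace, and it allows equalities to be applied in both directions.
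\end{abstract}

\section{Introduction}

Ontologies written in description logics (DLs)~\cite{BHLS17} let a query return answers that are not stored in the data, but follow from it. Users may then want to know why an answer was returned. For Horn DLs, one can show them how the rules of the ontology build the part of a universal model in which the query is matched.

Proofs are one of several established ways of explaining DL reasoning; see~\cite{Koopmann} for a survey, and~\cite{BCR08} for early work on query answers. The complexity of finding \emph{small} proofs was studied in~\cite{LPAR20,CADE21}. It depends on whether a formula that is used repeatedly is counted once (\emph{size}) or for each use (\emph{tree size}). For calculi with exponentially many inferences and a bound given in binary, the problem is in \PSpace for tree size, but can be \NExpTime-hard for size. Alrabbaa, Borgwardt, Koopmann, and Kovtunova~\cite{DL22,ABKK22} extended this line of work to conjunctive queries, using a deriver \Rsk whose inferences follow the Skolem chase.

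\begin{example}\label{ex}
Take the facts $A(b)$ and $C(a)$, the Skolemized rules
\[ A(x)\to r(x,f(x))\land B(f(x)), \qquad B(x)\to x=a, \]
and the query $\exists y.\,r(b,y)\land B(y)\land C(y)$. From these four facts and rules we derive
\[ r(b,f(b)),\qquad B(f(b)),\qquad f(b)=a,\qquad C(f(b)), \]
then the conjunction $r(b,f(b))\land B(f(b))\land C(f(b))$, and finally the query. This proof has size~$10$. If equalities could only replace terms by constants, then $y$ would have to be matched to~$a$. We would need both $r(b,a)$ and $B(a)$ instead of $C(f(b))$, and the minimal size would be~$11$.
\end{example}

The main upper bound in~\cite[Theorem~14]{ABKK22} states that, for normalized \HornALCHOI ontologies, the existence of a proof in \Rsk of size at most~$n$ (in binary) can be decided in \ExpTime. The proof given there, which is the only one we know of, summarizes parts of proofs by \emph{proof segments} and saturates these under two merging operations. Its completeness rests on a structural lemma about proofs with several conclusions, and on an inductive decomposition by nesting depth.

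We keep the basic observation of~\cite{ABKK22} that rules act locally on Skolem terms, but we do not decompose or merge proofs. We walk once through the forest of terms, guess the atoms about the terms at hand, and count them. Each atom comes with its line number, which rules out circular reasoning. Since an atom is guessed only once, however often it is used, a single counter measures the size. The walk needs only polynomial space, so the problem is even in \PSpace (Theorem~\ref{thm:main}).

The ingredients of this procedure are classical. Assuming a formula and justifying it later is the idea of the black-white pebble game~\cite{CS76}. Inspecting a model branch by branch is known as tracing, and is applied to the Skolem chase in~\cite[Theorem~64]{Acyc13}. Ordering subtrees to save memory is familiar from register allocation~\cite{SU70}, and underlies the \PSpace bound for tree size in~\cite[Theorem~17]{CADE21}. That algorithm traverses the proof tree. We traverse the terms, which form a forest even if the proof does not.

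One point needs separate care. In~\cite{ABKK22}, it is assumed that equalities only replace terms by constants. Example~\ref{ex} shows that this can change the minimal size, so we do not make this assumption. Lemma~\ref{lem:anchors} serves only to remove it; under the assumption, that lemma is immediate. All proofs are given in the appendix.

\section{Preliminaries}

We recall the setting of~\cite{ABKK22}, from which we use only the definitions.

\paragraph{Logics.}
A (normalized) \HornALCHOI \emph{TBox} $\Tmc$ is a finite set of axioms as in Table~\ref{tab:rules}, and $\Tmc^s$ is the set of their Skolemized rules. As in~\cite{ABKK22}, $\bot$ does not occur. \emph{Terms} are built from the constants of the input and the Skolem functions. A ground atom is a \emph{unary atom} $A(t)$, a \emph{role atom} $r(s,t)$, or an \emph{equality} $s=t$, which is identified with $t=s$. The last two kinds are \emph{binary}. The \emph{arguments} of a ground atom or conjunction are its top-level terms.

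\begin{table}[tb]
\centering
\caption{Axioms and their Skolemized rules. Here $R,R_1,R_2$ are role names or their inverses, $r^-(x,y)$ stands for $r(y,x)$, and each axiom (iv) has its own function~$f$.}
\label{tab:rules}
\begin{tabular}{rll}
\toprule
(i) & $A\sqsubseteq B$ & $A(x)\to B(x)$\\
(ii) & $A\sqcap B\sqsubseteq C$ & $A(x)\land B(x)\to C(x)$\\
(iii) & $\exists R.A\sqsubseteq B$ & $R(x,y)\land A(y)\to B(x)$\\
(iv) & $A\sqsubseteq\exists R.B$ & $A(x)\to R(x,f(x))\land B(f(x))$\\
(v) & $A\sqsubseteq\forall R.B$ & $A(x)\land R(x,y)\to B(y)$\\
(vi) & $A\sqsubseteq\{a\}$ & $A(x)\to x=a$\\
(vii) & $R_1\sqsubseteq R_2$ & $R_1(x,y)\to R_2(x,y)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Query Answering.}
An \emph{ABox} $\Amc$ is a finite set of \emph{facts} $A(a)$ and $r(a,b)$ about constants. A Boolean \emph{conjunctive query} has the form $\q=\exists\vec x.\,\phi(\vec x)$, where the \emph{body} $\phi$ is a conjunction of unary and role atoms over variables and constants. We write $N$ for the total number of symbols in $\Tmc$, $\Amc$, and~$\q$.

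\paragraph{Proofs.}
The deriver \Rsk has four kinds of inferences.
\begin{description}[font=\normalfont,itemsep=0pt]
\item[\rMP] From a rule of $\Tmc^s$ and the atoms of a ground instance of its body, infer one atom of the corresponding instance of its head.
\item[\rE] From a ground atom $\alpha$ and $t_1=t_2$, infer $\alpha[t_1\mapsto t_2]$, in which the arguments equal to $t_1$ are replaced by~$t_2$. Nested terms are not replaced.
\item[\rC] From ground atoms, infer their conjunction.
\item[\rG] From a ground conjunction $\phi(\vec t\,)$, infer $\exists\vec x.\,\phi(\vec x)$.
\end{description}
A \emph{proof} of a sentence is a list that ends with this sentence, and in which each entry belongs to $\Tmc^s\cup\Amc$ or is inferred from earlier entries. Its \emph{size} $\mathfrak m_{\mathsf s}$ is its length. In~\cite{ABKK22}, proofs are acyclic hypergraphs and the size is the number of vertices. The minimal sizes agree: a hypergraph can be sorted topologically, and a shortest list becomes such a hypergraph by choosing one inference for each derived entry.

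The problem \Problem is to decide, given $\Tmc$, $\Amc$, and $\q$ with $\Tmc\cup\Amc\models\q$, and a number $n>1$ in binary, whether $\q$ has a proof of size at most~$n$.

\begin{remark}
Two details of the calculus are inessential for us.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item We treat $\top$ like any other concept name. Omitting $\top$-atoms from rule bodies instead only removes premises, and affects none of our arguments.
\item One could allow \rE to replace just one of two equal arguments. The two places where this matters are indicated in footnotes.
\end{enumerate}
\end{remark}

\section{The Shape of Shortest Proofs in \texorpdfstring{\Rsk}{Dsk}}\label{sec:shape}

Let $\p$ be a shortest proof of~$\q$, and fix an inference for each entry outside $\Tmc^s\cup\Amc$. A \emph{step} of $\p$ is an entry together with its premises, if it has any. By minimality, the entries are distinct, and each except the last is used as a premise. Hence $\p$ consists of rules, ground atoms, one ground instance $\gamma$ of the body of~$\q$, and $\q$ itself (possibly $\gamma=\q$). The atoms of $\gamma$ occur in~$\p$.

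The constants and all subterms of the arguments in $\p$ form the \emph{term forest}, in which $t$ is the parent of $f(t)$. Only the query and the equalities can bring distant terms together, so we single out the terms involved in this.

\begin{definition}
A \emph{target} is the term $t_2$ of an \rE-step of $\p$ with a binary conclusion $\alpha[t_1\mapsto t_2]$. The \emph{anchors} of $\p$ are the constants, the arguments of~$\gamma$, and the targets.
\end{definition}

\begin{restatable}{lemma}{LemLocal}\label{lem:local}
In each step of $\p$, at most two distinct arguments are not anchors. If there are two, then one is the parent of the other.
\end{restatable}

If \rE only replaces terms by constants, then all targets are constants, and there are only linearly many anchors. In general, every other target is an argument of an atom that is a detour. All detours can be removed at once, at the price of adding polynomially many atoms. A shortest proof therefore cannot contain many of them.

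\begin{restatable}{lemma}{LemAnchors}\label{lem:anchors}
The shortest proof $\p$ has at most $150N^3$ anchors.
\end{restatable}

\section{Finding Small Proofs in Polynomial Space}\label{sec:algo}

Terms can be exponentially long, so our nondeterministic procedure refers to them by \emph{names}. It stores at most
\[ k:=150N^3+\lceil\log_2 n\rceil+3 \]
names at a time, together with \emph{definitions} $u:=f(v)$ between them. For each stored name, it records whether the name has been defined and which functions have been applied to it.

It also stores a counter and a set of \emph{lines} $(i,\eta)$, each of which may be marked. Here $1\le i\le n$, and $\eta$ is $\q$, a rule of $\Tmc^s$, an atom over the stored names, or an instance of the body of $\q$ over these names. No sentence is stored twice, and at most one non-atomic instance of the body is stored.

Initially, the names are the constants, which count as defined, there are no lines, and the counter is~$0$. The procedure makes the moves in Fig.~\ref{fig:moves} in any order. It \emph{accepts} if all stored names are defined, all stored lines are marked, and one of these lines contains the sentence~$\q$.

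\begin{figure}[tb]
\begin{framed}
\begin{description}[itemsep=2pt,topsep=0pt]
\item[New.] Store a fresh, undefined name.
\item[Define.] Choose an undefined name $u$, a defined name $v$, and a function $f$ not yet applied to~$v$. Set $u:=f(v)$.
\item[Assume.] If the counter is below $n$, increase it and store an unmarked line.
\item[Check.] Mark a line $(i,\eta)$ if $\eta\in\Tmc^s\cup\Amc$, or if $\eta$ follows by one inference from stored lines (marked or not) with numbers below~$i$. Distinct names are treated as distinct terms, and $u$ matches $f(v)$ if $u:=f(v)$ is stored.
\item[Forget.] Choose a defined name that is not a constant and occurs in no unmarked line. Delete it, along with all lines and definitions that mention it. The records of the other names are kept.
\end{description}
\end{framed}
\vspace*{-\baselineskip}
\caption{The moves of the procedure.}\label{fig:moves}
\end{figure}

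Every assumed line must eventually be checked, and the line numbers arrange these lines into a proof.

\begin{restatable}{lemma}{LemSound}\label{lem:sound}
If the procedure has an accepting run, then $\q$ has a proof of size at most~$n$.
\end{restatable}

For the converse, we keep the anchors in memory and traverse the term forest. By Lemma~\ref{lem:local}, each step can be checked while we cross a single edge. If the child with the most leaves is always visited last, then only logarithmically many terms are waiting for us to return.

\begin{restatable}{lemma}{LemComplete}\label{lem:complete}
If $\q$ has a proof of size at most~$n$, then the procedure has an accepting run.
\end{restatable}

There are polynomially many atoms over $k$ names, and the space of a forgotten name can be reused. Thus, configurations have polynomial size, and moves can be verified in polynomial space. Searching the graph of all configurations takes exponential time, which already gives~\cite[Theorem~14]{ABKK22}. Since nondeterministic polynomial space equals \PSpace~\cite{Savitch70}, we obtain more.

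\begin{theorem}\label{thm:main}
\Problem is in \PSpace, and hence in \ExpTime, in combined complexity.
\end{theorem}

\section{Conclusion}

For normalized \HornALCHOI ontologies, a shortest proof in \Rsk can be guessed, checked, and measured in one pass over its terms. This gives the \ExpTime bound of~\cite{ABKK22} without proof segments, and lowers it to \PSpace. We have not addressed lower bounds. Our bound on the number of anchors uses that all equalities originate from nominals, so logics with number restrictions would need a further argument.

\appendix
\section{Proof Details}

\subsection{The Shape of Shortest Proofs in \texorpdfstring{\Rsk}{Dsk}}

\LemLocal*
\begin{proof}
Since the entries of $\p$ are distinct, in every \rE-step $t_1$ is an argument of $\alpha$ and $t_2$ is an argument of the conclusion. A binary atom without anchors is thus not obtained by \rE. It is not a fact or a conclusion of~(vi) either. Hence it comes from~(iv), followed by applications of~(vii), and its arguments are parent and child.

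It remains to inspect the steps. Those using \rC or \rG involve only anchors, and those using~(iv) involve only some $t$ and $f(t)$. In every other step, all arguments that are not anchors occur in a single atom. For \rMP, this is read off Table~\ref{tab:rules}. For \rE, the atom is $t_1=t_2$ if $\alpha$ is unary, and $\alpha$ otherwise.
\end{proof}

\LemAnchors*
\begin{proof}
If a non-constant term $t$ is an argument of an equality in~$\p$, then the first such equality cannot come from \rE. It therefore comes from~(vi), and has the form $t=\hat t$ for a constant~$\hat t$. We call these equalities \emph{basic}, and set $\hat a:=a$ for constants~$a$. A \emph{detour} is a non-basic equality of~$\p$, or a role atom of $\p$ obtained by an \rE-step that replaces a constant. Every non-constant target $t_2$ is an argument of a detour: either $t_1=t_2$ is not basic, or $t_1$ is a constant and the conclusion is a detour. We bound the number $d$ of detours by constructing another proof.

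\smallskip\noindent\emph{The terms needed for the query.}
Call two terms \emph{equivalent} if a chain of equalities of $\p$ connects them. Each role atom $r(s,t)$ of $\gamma$ is obtained by~(vii) and \rE from its \emph{origin}, which is a fact or a conclusion of~(iv). Applying the rules~(vii) first, we get an atom $r(s',t')$ that can be turned into $r(s,t)$ by replacing terms by equivalent ones.

Three such replacements suffice.\footnote{If single occurrences may be replaced, then two replacements always suffice.} If $s'$ and $t'$ coincide, so do $s$ and $t$, and one is enough. Otherwise, we replace $s'$ by $s$ and $t'$ by $t$, in an order in which the first replacement keeps the arguments distinct. This is possible unless $(s,t)=(t',s')$. In that case, the original replacements must have used a third equivalent term, and we swap the arguments through that term.

Let $Z$ consist of the constants, the arguments of $\gamma$, and the at most three further terms just used for each role atom of~$\gamma$. Then $|Z|\le 6N$, and there are at most $(N+1)(6N)^2\le72N^3$ atoms over~$Z$.

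\smallskip\noindent\emph{Removing the detours.}
For each role atom $\beta$ of $\p$, we define $\beta^*$ by following its derivation.
\begin{itemize}[itemsep=0pt]
\item If $\beta$ is a fact or comes from~(iv), then $\beta^*:=\beta$.
\item If $\beta$ comes from $\alpha$ by~(vii), then $\beta^*$ comes from $\alpha^*$ by the same rule.
\item If $\beta=\alpha[t_1\mapsto t_2]$ comes from \rE, then $\beta^*:=\alpha^*[t_1\mapsto\hat t_1]$.\footnote{If only one position of $\alpha$ is replaced, then the replacement in $\alpha^*$ is restricted to that position.}
\end{itemize}
By induction, each argument of $\beta^*$ is a constant or the corresponding argument of~$\beta$. Let $U$ be the set obtained from $\p$ by deleting the detours, replacing each remaining role atom $\beta$ by $\beta^*$, and adding all atoms over~$Z$. If $\beta$ is a detour, then $\beta^*=\alpha^*$, so $U$ contains $\beta^*$ for \emph{every} role atom $\beta$ of~$\p$.

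Call a sentence \emph{available} if it has a proof with all entries in~$U$. We show below that $\q$ is available. Since $\p$ is shortest, this gives
\[ |\p|\le|U|\le|\p|-d+72N^3. \]
Hence $d\le72N^3$, and there are at most $|Z|+2d\le150N^3$ anchors.

\smallskip\noindent\emph{The query is available.}
Write $s\approx t$ if a (possibly empty) chain of available equalities connects $s$ and~$t$. A term outside $Z$ is an argument of at most one equality in~$U$, so the inner terms of a shortest chain lie in~$Z$. Applying \rE along this chain shows that $s=t$ is available for distinct $s,t\in Z$ with $s\approx t$, and that
\begin{equation}\label{eq:move}
\text{if $A(s)$ is available, $s\approx t$, and $A(t)\in U$, then $A(t)$ is available.}\tag{$\dagger$}
\end{equation}
We prove the following by simultaneous induction along~$\p$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Each equality $s=t$ of $\p$ satisfies $s\approx t$, and is available if it is basic.
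\item For each role atom $\beta=r(s,t)$ of $\p$, the atom $\beta^*=r(s^*,t^*)$ is available, $s^*\approx s$, and $t^*\approx t$.
\item Each unary atom of $\p$ is available.
\end{enumerate}

For~(a), a basic equality keeps its inference, and \rE is covered by the transitivity of~$\approx$. Suppose that a non-basic equality $t=a$ comes from $A(t)$ by~(vi). Then $t$ is a constant or has an earlier basic equality, so $t\approx\hat t$. By~\eqref{eq:move}, $A(\hat t)$ is available, and hence so is $\hat t=a$. Thus $t\approx a$.

For~(b), facts, (iv), and~(vii) are immediate. In an \rE-step, $\beta^*$ equals $\alpha^*$ or follows from it using the earlier basic equality $t_1=\hat t_1$. The claim on the arguments holds because $\hat t_1\approx t_1\approx t_2$.

For~(c), \rE is covered by~(a) and~\eqref{eq:move}. Suppose that (iii) or~(v) infers $B(s)$ from $A(t)$ and $\beta=R(s,t)$, where $R$ may be inverse, and let $\beta^*=R(s^*,t^*)$. Each of $s^*,t^*$ is unchanged or a constant, so $A(t^*)$ and $B(s^*)$ are in~$U$. We obtain $A(t^*)$ by~\eqref{eq:move}, then $B(s^*)$ by the same rule, and then $B(s)$ by~\eqref{eq:move}. All other unary atoms are facts or keep their inferences.

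Finally, consider a role atom of~$\gamma$. Its origin is available by~(b). The applications of~(vii) and the at most three replacements chosen above produce only atoms over~$Z$. They use equalities between distinct equivalent terms of~$Z$, which are available because equivalent terms are $\approx$-related by~(a). Together with~(c), this shows that all atoms of $\gamma$ are available, and hence so are $\gamma$ and~$\q$.
\end{proof}

\subsection{Finding Small Proofs in Polynomial Space}

\LemSound*
\begin{proof}
Regard the names created by different \textbf{New} moves as different. In an accepting run, each of them is eventually defined from a name that was defined earlier, and so denotes a term. No function is applied twice to the same name, so distinct names denote distinct terms, by induction on the order of definition. Replacing names by their terms thus turns each inference used by \textbf{Check} into an inference of \Rsk. At most $n$ lines are assumed, and each is eventually marked. Sorting them by their numbers and stopping at $\q$ gives a proof.
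\end{proof}

\LemComplete*
\begin{proof}
Let $\p=\eta_1,\dots,\eta_m$ be a shortest proof, where $m\le n$. We use one name for each node of its term forest, and identify the two. First we store all anchors, leaving those that are not constants undefined. Anchors are never forgotten. At this point, and after each \textbf{Define} move, we \emph{update}: we assume every line $(i,\eta_i)$ that has not been assumed before and whose arguments are all stored, and then mark all lines that can be marked.

We now visit each constant. To \emph{visit} a term~$t$, let $t_1,\dots,t_\ell$ be its children, in non-decreasing order of the number of leaves in their subtrees. If $\ell=0$, we forget $t$ unless it is an anchor. Otherwise, for $j=1,\dots,\ell$, we
\begin{enumerate}[itemsep=0pt]
\item store $t_j$ unless it is an anchor, define it from~$t$, and update;
\item forget $t$ if $j=\ell$ and $t$ is not an anchor;
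\item visit $t_j$.
\end{enumerate}

Each line is assumed at most once, so the counter suffices. A step that involves only anchors and does not use~(iv) is checked in the first update. For any other step, Lemma~\ref{lem:local} gives an edge from $t$ to $f(t)$ such that each argument is $t$, $f(t)$, or an anchor; for~(iv), we take the edge created by the rule. This step is checked at the latest in the update after $f(t)$ is defined, when all its arguments are stored. Hence every line is marked before any of its arguments is forgotten. All \textbf{Forget} moves are therefore legal, and the run ends by accepting.

It remains to count the names. During moves 1 and~2 for~$t$, we store at most the anchors, $t$, $t_j$, and those proper ancestors of $t$ from which the path to $t$ continues through a child other than the last. Such a child has at most half as many leaves below it as its parent. Each tree has at most $2n$ leaves, since every non-constant leaf is an argument of an atom of~$\p$. There are thus at most $\log_2 n+1$ such ancestors, and by Lemma~\ref{lem:anchors} at most $k$ names are stored.
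\end{proof}

\end{document}
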